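# On a Centrality Maximization Game with Three or More Out-Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the game in which each node of a network places $m$ out-links so as to maximize its own Bonacich (PageRank) centrality with discount factor $\beta$. For $m\le2$, the strict Nash equilibria are known to be the undirected $m$-regular graphs, whatever $\beta$ is. We study how far this classification extends to $m\ge3$. Among networks with equal in-degrees, it holds for all $\beta$ up to an explicit threshold $\beta_m$, which is optimal for odd $m$ and optimal up to $O(m^{-2})$ for even $m$. For arbitrary $\beta$, all equilibria with equal in-degrees are undirected, and almost all large $m$-regular graphs are strict equilibria. With unequal in-degrees, the dependence on $\beta$ is as complicated as it can be: for every integer polynomial $p$ there is a network, with at most two unreciprocated links, that is an equilibrium exactly when $p(\beta)\ge0$ and a strict one exactly when $p(\beta)>0$.

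## 1. Introduction

Centrality measures rank the nodes of a network by their importance. In the measure of Bonacich (1987), in the form used for PageRank (Brin and Page, 1998), each node passes a fraction $\beta\in(0,1)$ of its importance along its out-links:
$$\pi_i=\beta\sum_{j\in N_i^-}\frac{\pi_j}{d_j}+(1-\beta)\eta_i .$$
Here $N_i^-$ is the in-neighborhood of $i$, $d_j$ is the out-degree of $j$, and $\eta_i$ is an intrinsic weight. A node can influence its own centrality through its out-links (Avrachenkov and Litvak, 2006). It is then natural to ask which networks are stable when all nodes try to do so.

Castaldo et al. (2020) studied this question when every node has exactly $m$ out-links. For $m=1,2$ and every $\beta$, they showed that the strict Nash equilibria are exactly the undirected networks. For larger $m$, they reported numerical evidence that equilibria depend on $\beta$ and that some regular undirected graphs are not equilibria. Catalano et al. (2025) completed the classification of all equilibria for $m\le2$. For general out-degrees they gave necessary conditions for equilibrium, and for equal out-degrees they described the structure of the maximizers of a potential.

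In this paper we treat every $m\ge3$. We first consider *balanced* networks, in which all in-degrees equal $m$. We prove that balanced equilibria are always undirected. Conversely, every undirected $m$-regular graph is a strict equilibrium when $\beta\le\beta_m$, for an explicit algebraic number $\beta_m$ that cannot be improved when $m$ is odd. Almost every large $m$-regular graph is a strict equilibrium for all $\beta$.

We then drop balance and characterize the sets of values of $\beta$ for which a network can be an equilibrium or a strict equilibrium. Every finite system of integer polynomial inequalities in $\beta$ occurs. So no description of the strict equilibria that is independent of $\beta$ exists for any $m\ge3$.

A related game, in which the number of links is free, is due to Hopcroft and Sheldon (2008), whose formula for the utilities we use. For that game, Chen et al. (2009) found equilibria that are sensitive to $\beta$. Our construction borrows from Ganguly and Srivastava (2021) and Alon et al. (2021) the idea of gluing two trees along their leaves and embedding the result in a graph of large girth.

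Section 2 defines the game and Section 3 collects the known facts that we need. The results are stated in Section 4 and proved in Section 5. Section 6 lists what remains open.

## 2. The model

The set of players is $\mathcal V=\{1,\dots,n\}$. Player $s$ chooses a set $x_s\subseteq\mathcal V\setminus\{s\}$ of size $m$. A *configuration* $x=(x_s)_s$ is identified with the directed graph having the links $(s,i)$, $i\in x_s$. We write $N_s=x_s$ and $N_s^-$ for the out- and in-neighborhoods of $s$.

Let $R_{si}=1/m$ if $i\in x_s$ and $R_{si}=0$ otherwise. Given $\beta\in(0,1)$ and a positive probability vector $\eta$, the utility vector of the game $\Gamma(\mathcal V,\beta,\eta,m)$ is
$$u(x)=(1-\beta)Z^\top\eta,\qquad Z=(I-\beta R)^{-1}.$$

Two opposite links form an *undirected edge*, and a link whose opposite is absent is *one-way*. A configuration is *undirected* if it has no one-way links, that is, if it is a simple $m$-regular graph. It is *balanced* if $|N_s^-|=m$ for all $s$. When $\eta$ is uniform, balance means exactly that all players have the same utility. We denote the sets of undirected and balanced configurations by $\mathcal U\subseteq\mathcal B$.

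Throughout the paper $m\ge3$. Distances, balls and cycles are taken with the directions of the links ignored.

## 3. Preliminaries

**Definition 1.** A configuration $x$ is a *Nash equilibrium* if each $x_s$ maximizes $u_s$ given the other actions. It is *strict* if each $x_s$ is the only maximizer. The sets of Nash and strict Nash equilibria are denoted by $\mathcal N$ and $\mathcal N^{\rm st}$.

The game has an ordinal potential (Cominetti et al., 2022; Catalano et al., 2025). Hence the limit set $\mathcal N^*$ of the asynchronous best response dynamics satisfies $\mathcal N^{\rm st}\subseteq\mathcal N^*\subseteq\mathcal N$.

A graph has *expansion* $\kappa$ if every set $U$ of at most half of its nodes is left by at least $\kappa|U|$ undirected edges. If the degrees are at most $m$, Cheeger's inequality (see Mohar, 1989) then gives, for every real vector $f$,
$$\sum_{\text{undirected edges }\{u,v\}}(f_u-f_v)^2\ \ge\ \frac{\kappa^2}{2m}\min_{\theta\in\mathbb R}\sum_v(f_v-\theta)^2. \tag{1}$$

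**Proposition 2** (Bollobás, 1988; Wormald, 1999; McKay et al., 2004). *For a uniformly random regular graph of fixed degree at least three, the following hold as the number of nodes grows.*

1. *With probability tending to one, it has expansion $\kappa_0$, where $\kappa_0>0$ depends only on the degree.*
2. *For fixed $L$, with probability tending to one, no ball of radius $L$ contains two cycles.*
3. *For fixed $L$, the probability that the girth exceeds $L$ has a positive limit. This also holds for random regular bipartite graphs.*

In particular, there are arbitrarily large $m$-regular graphs with expansion $\kappa_0$ and girth larger than any given number.

## 4. Main results

All statements below hold for every $\eta$.

### 4.1 The case of balanced configurations

Consider the cubics
$$P(y)=y^3+y^2+2(m-2)y-(m-1),\qquad Q(y)=P(y)-y(2y-1).$$
Both are increasing on $[0,1]$, negative at $1/2$ and positive at $1$. Their roots in $[0,1]$, denoted by $y_m$ and $y_m'$, therefore satisfy $1/2<y_m<y_m'<1$. Set
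$$\beta_m=\frac{m\,y_m}{m-1+y_m^2},\qquad \beta_m'=\frac{m\,y_m'}{m-1+(y_m')^2}.$$

**Theorem 3.** *Let $m\ge3$.*

1. *For every $\beta$, every balanced Nash equilibrium is undirected.*
2. *If $\beta\le\beta_m$, then $\mathcal N^{\rm st}\cap\mathcal B=\mathcal N^*\cap\mathcal B=\mathcal N\cap\mathcal B=\mathcal U$ for every $n$.*
3. *If $m$ is odd and $\beta>\beta_m$, or if $m$ is even and $\beta>\beta_m'$, then $\mathcal U\not\subseteq\mathcal N$ for some $n$.*
4. *As $n\to\infty$ with $m$ fixed and $nm$ even, a fraction tending to one of the configurations in $\mathcal U$ are strict Nash equilibria for all $\beta\in(0,1)$ simultaneously.*

**Remark 4.** Numerically, $\beta_3\approx0.805$, $\beta_4\approx0.718$, $\beta_4'\approx0.741$ and $\beta_5\approx0.667$. Since $P(1/2)=Q(1/2)=-5/8$, both roots equal $\frac12+\frac5{16m}+O(m^{-2})$. Hence both $\beta_m$ and $\beta_m'$ equal $\frac12+\frac{11}{16m}+O(m^{-2})$.

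### 4.2 The case of unbalanced configurations

Our unbalanced equilibria are built around the following graph.

**Definition 5.** The *windmill* has a *hub* $j$ and $2\lfloor m/2\rfloor+2$ *rim* nodes. The rim nodes are matched in pairs by undirected edges, and all of them link to $j$. The hub links to $m$ rim nodes: it omits one if $m$ is odd, and two from different pairs if $m$ is even.

For $m=2$, this definition would give the Butterfly graph of Castaldo et al. (2020).

**Theorem 6.** *Let $m\ge3$ and let $p$ be a polynomial with integer coefficients. For some $n$ there is a strongly connected configuration $x$ such that, for all $\beta\in(0,1)$,*
$$x\in\mathcal N\iff p(\beta)\ge0,\qquad\qquad x\in\mathcal N^{\rm st}\iff p(\beta)>0 .$$
*It has exactly one one-way link if $m$ is odd, and exactly two if $m$ is even.*

The choice $p=1$ gives a network that is a strict equilibrium for all $\beta$ and is not undirected. So balance cannot be removed from Theorem 3 for any $m\ge3$ and any $\beta$. The choice $p=-(20\beta-17)^2$ gives a network that is an equilibrium only at $\beta=0.85$.

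**Corollary 7.** *Let $m\ge3$ and $E,E^{\rm st}\subseteq(0,1)$. The following are equivalent.*

- *Some configuration is a Nash equilibrium exactly for $\beta\in E$, and a strict one exactly for $\beta\in E^{\rm st}$.*
- *There are finitely many integer polynomials $p_i$ such that $E=\{\beta\in(0,1):p_i(\beta)\ge0\ \forall i\}$ and $E^{\rm st}=\{\beta\in(0,1):p_i(\beta)>0\ \forall i\}$.*

## 5. Proofs of the results

Let $T_s$ be the hitting time of $s$ for the Markov chain with transition matrix $R$. Put $h^s_v=\mathbb E_v[\beta^{T_s};\,T_s<\infty]$ and $t=m/\beta$. Then
$$h_s^s=1,\qquad t\,h_v^s=\sum_{u\in N_v}h_u^s\quad(v\ne s). \tag{2}$$
The Markov property gives $Z_{vs}=h^s_vZ_{ss}$, and hence the formula of Hopcroft and Sheldon (2008):
$$u_s(x)=(1-\beta)\,\frac{\sum_v\eta_vh_v^s}{1-t^{-1}\sum_{v\in x_s}h_v^s}.$$
The vector $h^s$ does not depend on $x_s$. Therefore *$x_s$ is a best response if and only if $h_u^s\ge h_w^s$ for all $u\in x_s$ and $w\notin x_s\cup\{s\}$, and it is the unique one if and only if all these inequalities are strict.*

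Let $\rho$ be the smaller root of $t\rho=1+(m-1)\rho^2$. It is the value of $h^s$ at a neighbor of $s$ in the infinite $m$-regular tree. With $y=(m-1)\rho$, we have
$$t=\frac1\rho+y,\qquad \beta=\frac{my}{m-1+y^2},\qquad t-m=(1-y)\,\frac{1-\rho}{\rho}. \tag{3}$$
The map $\beta\mapsto y$ is an increasing bijection of $(0,1]$. In particular, $\rho\le1/(m-1)\le1/2$. We also set $\alpha=t-(m-2)\rho=\rho+1/\rho$. Expanding the products shows that
$$\frac{P(y)}y=m-1-(t+2)(1-y),\qquad \frac{Q(y)}y=(m-1)(1-\rho)-(t+1)(1-y). \tag{4}$$

### 5.1 The case of balanced configurations

**Proof of Theorem 3, item 1.** In a balanced configuration, $N_s^-$ is an admissible action for $s$. At an equilibrium we thus have $\sum_{v\in N_s}Z_{vs}\ge\sum_{v\in N_s^-}Z_{vs}$. Summing over $s$ gives $\operatorname{tr}((R-R^\top)Z)\ge0$.

We now separate symmetric and skew parts, as in the Ostrowski–Taussky inequality (Horn and Johnson, 2013, Section 7.8). Write $I-\beta R=S-K$, where $S=I-\frac\beta2(R+R^\top)$ and $K=\frac\beta2(R-R^\top)$. Since $R$ is doubly stochastic, $S$ is positive definite. The matrix $\tilde K=S^{-1/2}KS^{-1/2}$ is real and skew-symmetric, with eigenvalues $\mathrm i\lambda_k$. Taking real parts,
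$$0\le\operatorname{tr}(KZ)=\operatorname{tr}\big(\tilde K(I-\tilde K)^{-1}\big)=-\sum_k\frac{\lambda_k^2}{1+\lambda_k^2}.$$
Hence $\tilde K=0$, that is, $R=R^\top$. ∎

For item 2 we need a comparison with the tree.

**Lemma 8.** *If $x$ is undirected and $u,v$ are adjacent nodes in the component of $s$, then $h_u^s>\rho h_v^s$.*

*Proof.* Let $(u,v)$ minimize $\xi=h_u^s/h_v^s$ among such pairs. Then $\xi<1$, so $u\ne s$. Equation (2) at $u$ gives $t\xi\ge1+(m-1)\xi^2$, whence $\xi\ge\rho$. If $\xi=\rho$, then $(u',u)$ is again a minimizer for every neighbor $u'\ne v$ of $u$. Iterating produces infinitely many distinct values of $h^s$, which is impossible. ∎

**Proof of Theorem 3, item 2.** By item 1, it suffices to show that every $x\in\mathcal U$ is a strict equilibrium. As $y\le y_m$, we have $P(y)\le0$ and $Q(y)<0$. The first inequality gives $t\ge(m-1)/y\ge2(m-2)$.

Fix $s$ and write $h=h^s$. Let $w$ maximize $h$ outside $N_s\cup\{s\}$ (if there is no such node, there is nothing to prove), and put $W=h_w$. Suppose that $h_c\le W$ for some $c\in N_s$. Then $W>\rho$ by Lemma 8.

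Set $e_v=h_v-W$, $\sigma=1-W$ and $\delta=(t-m)W>0$. Equation (2) becomes
$$te_v+\delta=\sum_{u\in N_v}e_u\qquad(v\neq s). \tag{5}$$
Let $B=\{v\ne s:e_v>0\}\subseteq N_s\setminus\{c\}$, and let $\ell$ be the number of neighbors of $w$ in $B$. By (5) at $w$, the set $B$ is nonempty and $\delta\le\ell\max_Be$. By (5) at a maximizer in $B$, we have $(t-m+2)\max_Be\le\sigma-\delta$. Together these give
$$(t-m+2+\ell)\,\delta\le\ell\sigma. \tag{6}$$

*Case 1: $\ell=m-1$ and $w$ is adjacent to $c$.* Lemma 8 gives $th_c\ge1+W+(m-2)\rho h_c$. Thus $\alpha W\ge1+W$, that is, $\sigma/W\le(1-\rho)^2/\rho$. By (6), $(t+1)(t-m)\le(m-1)(1-\rho)^2/\rho$. By (3) and (4), this says that $Q(y)\ge0$, a contradiction.

In the two remaining cases we prove
$$(t+2)\,\delta\le(m-1)\,\sigma. \tag{7}$$
Since $W>\rho$, this implies $(t+2)(t-m)<(m-1)(1-\rho)/\rho$. By (3) and (4) we get $P(y)>0$, again a contradiction.

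*Case 2: $\ell\le m-2$.* Since $\sigma>\delta$, (6) gives $t\delta\le(m-2)\sigma$. Then (7) follows from $t\ge2(m-2)$.

*Case 3: $\ell=m-1$ and $w$ is not adjacent to $c$.* Now $B=N_s\setminus\{c\}$, and the last neighbor of $w$ lies in $C=\mathcal V\setminus(N_s\cup\{s,w\})$. Let $z$ maximize $h$ on $C$. Put $\zeta=-e_z\ge0$, $B_1=B\cap N_z$ and $k=|B_1|$. Let $\Sigma$ and $\Sigma_1$ be the sums of $e$ over $B$ and $B_1$.

The node $z$ has at least $m-k-2$ neighbors in $C$, and $e_w,e_c\le0$. So (5) at $w$ and at $z$ gives
$$\Sigma\ge\delta+\zeta,\qquad \Sigma_1+k\zeta\ge\delta-(t-m+2)\zeta .$$
Each node of $B$ is adjacent to $s$ and $w$. It therefore has at most $m-2$ neighbors in $B$, and at most $m-3$ if it lies in $B_1$. Summing (5) over $B$,
$$t\Sigma+(m-1)\delta\le(m-1)\sigma+(m-2)\Sigma-\Sigma_1-k\zeta .$$
Substituting the two lower bounds, the terms in $\zeta$ cancel and we obtain (7). ∎

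**Proof of Theorem 3, item 3.** Let $m$ be odd and $P(y)>0$. Take a complete graph on a set $B$ of $m-1$ nodes and remove a perfect matching. Join three new nodes $s,w,w'$ to all of $B$, and join $w$ to $w'$. In this block, $s$ has degree $m-1$ and all other nodes have degree $m$. Delete an edge $\{c,c'\}$ from an $m$-regular graph of large girth. Join $c$ to $s$, and join $c'$ in the same way to a second copy of the block.

For $h=h^s$, symmetry gives $h_w=h_{w'}=W$, and $e_v=h_v-W$ has a constant value $e$ on $B$. Equation (5) reads $\delta=(m-1)e$ and $(t-m+3)e=\sigma-\delta$. So (7) holds with equality, and $P(y)>0$ gives $W>\rho$. The number $W$ does not depend on the girth, whereas $h_c\to\rho$ as the girth grows. Eventually $s$ prefers $w$ to $c$.

Now let $m$ be even and $Q(y)>0$. In an $m$-regular graph of large girth, replace two edges $\{c,u\},\{c,v\}$ by $\{u,v\}$. Add a clique $B$ of $m-1$ nodes, and two nodes $s,w$, each adjacent to all of $B\cup\{c\}$. Let $h_B$ be the common value of $h=h^s$ on $B$. As the girth grows, every limit point of $(h_B,h_c,h_w)$ satisfies
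$$\alpha h_c=1+h_w=(t-m+2)h_B,\qquad th_w=(m-1)h_B+h_c .$$
For such a point, $h_w>h_c$ if and only if
$$(m-1)\alpha>(t-1)(t-m+2)=(t+1)(t-m)+2(m-1).$$
By (3) and (4), this is the condition $Q(y)>0$. ∎

We prove item 4 by comparing finite graphs with infinite ones, in a form that will also serve for Theorem 6. A node of out-degree $d\le m$ is said to have $m-d$ *slots*. The *completion* of a finite graph fills each slot with an undirected edge to the root of a new infinite undirected tree in which every node has $m-1$ children.

A *model* is the $m$-regular tree, the completion of an undirected ring, or the completion of the windmill. On infinite graphs we also allow $\beta=1$. We consider the property
$$h^s_u>h^s_w\quad\text{for all }u\in N_s\cup N_s^-\text{ and all }w\notin N_s\cup N_s^-\cup\{s\}. \tag{8}$$

**Lemma 9.** *Every node $s$ of a model satisfies (8) for every $\beta\in(0,1]$.*

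*Proof.* Write $h=h^s$. Along an attached tree not containing $s$, the value of $h$ is multiplied by $\rho$ at each step down. The case of the regular tree is therefore clear. In the other models we also prove, for $s$ other than the hub,
$$h^s_u<3\rho/2\qquad(u\ne s). \tag{9}$$

*Nodes of a ring of length $\ell$.* Number the ring starting from $s=0$. Then $\alpha h_i=h_{i-1}+h_{i+1}$, so $h_i=(\rho^i+\rho^{\ell-i})/(1+\rho^\ell)$. Hence $\rho<h_1=h_{\ell-1}<\rho+\rho^2\le3\rho/2$, and $h_i<2\rho^2\le\rho$ for $2\le i\le\ell-2$. This gives (8) and (9).

*The hub.* All rim nodes have the value
$$\varphi=\frac1{\alpha-1}=\frac{\rho}{1-\rho+\rho^2}\in(\rho,4\rho/3],$$
and all tree nodes have smaller values. We note for later use that $\varphi-\rho=\rho(1-\rho)\varphi$.

*A rim node $s$ with partner $s'$.* Here $\alpha h_{s'}=1+h_j$, and the rim nodes of the other pairs have the value $\varphi h_j$. Put $\theta=1/(t-(m-1)\varphi)$. Since $0<(m-1)(\varphi-\rho)\le(1-\rho)\varphi<\rho$, we have $\rho<\theta<4\rho/3$. There are three cases.

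(a) The hub links to both $s$ and $s'$. Then $\alpha'h_j=1+h_{s'}$, where $\alpha'=\alpha-(m-2)(\varphi-\rho)<\alpha$. From $(m-2)\rho\le1-\rho$ we get $(m-2)(\varphi-\rho)\le(1-\rho)^2\varphi=\rho-\rho\varphi$. Hence
$$\alpha'-1\ \ge\ \frac1\rho-1+\rho\varphi\ =\ \frac2{3\rho}+\frac{(1-2\rho)^2}{3\rho(1-\rho+\rho^2)} .$$
Since $(\alpha'+1)h_j=(\alpha+1)h_{s'}$, it follows that $\varphi<h_{s'}<h_j<1/(\alpha'-1)\le3\rho/2$.

(b) The hub links to $s$ but not to $s'$. Then $h_j=\theta$ and $\rho<h_{s'}\le\max(\theta,\varphi)$.

In (a) and (b), (9) holds and the neighbors of $s$ have values at least $\rho$. All other nodes have values below $\rho$, because $\varphi h_j<2\rho^2\le\rho$.

(c) The hub links to $s'$ but not to $s$. Then $h_j=\theta h_{s'}$ and $h_{s'}=1/(\alpha-\theta)\in(\rho,\varphi)$, so (9) holds. The out-neighbors of $s$ have values at least $\min(\rho,h_j)$. All other nodes have values at most $\max(\rho h_{s'},\varphi h_j)$, which is smaller.

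*Nodes of an attached tree.* We use induction on the depth of $s$. Let $s'$ be its parent and $\xi=h^s_{s'}$. Outside the subtree of $s$ we have $h^s=\xi h^{s'}$. Besides $s$, the node $s'$ has $m-3$ out-neighbors with $h^{s'}=\rho$, and two more with $0<h^{s'}<3\rho/2$. So (2) gives $1/\rho-\rho<1/\xi<1/\rho+2\rho$, and hence $\rho^2<\xi<4\rho/3$.

The neighbors of $s$ have the values $\rho$ and $\xi$. Its deeper descendants have values at most $\rho^2$. All remaining nodes have values below $3\rho\xi/2<\min(\rho,\xi)$. This gives (8) and (9). ∎

Call a configuration *$\kappa$-good* if it has expansion $\kappa$, and its one-way links, if any, all end at one node $j$ that has a directed path of length two to each of their starting nodes. Graphs with marked nodes $(s,u,w)$ *converge* to a marked graph if, for every large $L$, their balls of radius $L$ around $s$ are eventually isomorphic to that of the limit, with the marks preserved.

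**Lemma 10.** *Fix $\kappa>0$. Let a sequence of marked $\kappa$-good configurations converge to a marked graph in which $h^s_u>h^s_w$ for all $\beta\in(0,1]$. Then all but finitely many of them satisfy $h^s_u>h^s_w$ for all $\beta\in(0,1)$.*

*Proof.* We first show that, in a $\kappa$-good configuration, the function $\Delta(\beta)=Z_{us}-Z_{ws}$ has a Lipschitz constant depending only on $\kappa$ and $m$.

Let $\mu$ be the invariant measure of $R$, scaled so that $\min\mu=1$. It satisfies $m\mu_v=\sum_{i\in N_v^-}\mu_i$. If there are no one-way links, then $\mu\equiv1$. Otherwise, a maximum of $\mu$ at a node other than $j$ spreads to its undirected neighbors, so $j$ is a maximizer. Likewise, a minimum at a node with $m$ undirected neighbors spreads to them, so the starting node of some one-way link is a minimizer. That node has measure at least $\mu_j/m^2$. Hence $1\le\mu\le m^2$.

If $f$ has $\mu$-mean zero, (1) gives
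$$\langle f,(I-R)f\rangle_\mu=\frac12\sum_{i,v}\mu_iR_{iv}(f_i-f_v)^2\ge\gamma\|f\|_\mu^2,\qquad\gamma=\frac{\kappa^2}{2m^4}\le1 .$$
The same bound follows for $I-\beta R=(1-\beta)I+\beta(I-R)$. So on the $R$-invariant space of mean-zero vectors we have $\|Z\|_\mu\le1/\gamma$, and also $\|R\|_\mu\le1$.

Let $f$ be the indicator of $s$ minus its $\mu$-mean. Then $\|f\|_\mu\le m$ and $\Delta=(Zf)_u-(Zf)_w$. Since $dZ/d\beta=ZRZ$, we obtain $|\Delta'|\le2m/\gamma^2$.

Now let $\Delta_i$ and $\Delta_\infty$ be these functions along the sequence and in the limit. They are power series with coefficients $(R^k)_{us}-(R^k)_{ws}\in[-1,1]$. Each coefficient of $\Delta_i$ eventually equals that of $\Delta_\infty$. Moreover, in the limit graph $\Delta_\infty=Z_{ss}(h_u^s-h_w^s)\ge h_u^s-h_w^s>0$.

The first nonzero coefficient of $\Delta_\infty$ is thus positive. So for some $b>0$ and all large $i$ we have $\Delta_i>0$ on $(0,b]$. On $[b,1)$, the function $\Delta_\infty$ is bounded away from zero, because $h^s_u-h^s_w$ is continuous and positive on $[b,1]$. There $\Delta_i\to\Delta_\infty$ pointwise, and hence uniformly by the Lipschitz bound. ∎

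**Proposition 11.** *For every $\kappa>0$ there is $L$ with the following property. If $x$ is $\kappa$-good and each of its balls of radius $L$ is isomorphic, as a rooted graph, to a ball of a model, then every node satisfies (8) for all $\beta\in(0,1)$.*

*Proof.* Otherwise there are counterexamples with $L\to\infty$, each with a triple $(s,u,w)$ violating (8) at some $\beta$. We may take $w$ to maximize $h^s$ outside $N_s\cup N_s^-\cup\{s\}$. By (2), $w$ has an out-neighbor of larger value, so $w$ is at distance two from $s$.

A subsequence of these marked graphs converges to a marked model. Indeed, if the length of the ring, or the distance from $s$ to the ring or windmill, is unbounded, we obtain the regular tree. Otherwise only finitely many marked models occur. Lemmas 9 and 10 now give a contradiction. ∎

**Proof of Theorem 3, item 4.** Take $L$ from Proposition 11 for $\kappa=\kappa_0$. By Proposition 2, almost all configurations in $\mathcal U$ are $\kappa_0$-good and have at most one cycle in each ball of radius $L$. The completion of such a ball is a model. So (8) holds at every node and for every $\beta$. In an undirected configuration, this is the condition for a strict equilibrium. ∎

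### 5.2 The case of unbalanced configurations

We build an expander containing one windmill. Proposition 11 will settle all players except the hub. The hub will have a single choice left, between two rim nodes $a^+$ and $a^-$, and we arrange that $h^j_{a^+}-h^j_{a^-}$ has the sign of $p(\beta)$.

The first component isolates such a difference from the rest of the network. A *sleeve* of depth $d$ consists of two complete $(m-1)$-ary trees of depth $d$, whose leaves are identified by a bijection. Put $\omega_0=0$ and $\omega_{i+1}=1/(t-(m-1)\omega_i)$, so that $0<\omega_1<\omega_2<\dots<\rho$.

**Lemma 12.**

1. *For every $D\ge2$ and all large $d$, there is a sleeve of depth $d$ and girth larger than $D$.*
2. *Suppose that a configuration contains a sleeve of depth $d$, not containing $j$, whose roots are joined by undirected edges to nodes $v^+$ and $v^-$. Then the values of $h^j$ at the two roots differ by $\omega_d(h^j_{v^+}-h^j_{v^-})$.*

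*Proof.* (1) By Proposition 2, for large $d$ there is an $(m-1)^D$-regular bipartite graph of girth larger than $D$, with $(m-1)^{d-D}$ nodes on each side. Let its nodes represent the bottom subtrees of height $D$ of the two trees, and let its edges represent the shared leaves. A cycle of length at most $D$ in the sleeve would stay within these subtrees. It would then give a closed trail of length at most $D$ in the bipartite graph.

(2) Let $g_i$ be the difference between the averages of $h^j$ over level $i$ of the two trees, and let $g_{-1}=h^j_{v^+}-h^j_{v^-}$. Then $g_d=0$, and (2) gives $tg_i=g_{i-1}+(m-1)g_{i+1}$ for $0\le i<d$. Hence $g_i=\omega_{d-i}\,g_{i-1}$. ∎

Given $D$, fix $d\ge D$ such that item 1 applies to the depths $d$, $d+1$ and $d+2$. For $i\in\{0,1,2\}$ and $\ell\in\{D,D+1,D+2\}$, put
$$\alpha_i=t-(m-2)\,\omega_{d+i}>2,\qquad \tau_{i,\ell}=1/U_\ell(\alpha_i)>0 .$$
Here $U_\ell(\xi)$ is the determinant of the $\ell\times\ell$ tridiagonal matrix with diagonal entries $\xi$ and neighboring entries $-1$. We also list these nine functions of $\beta$ as $\tau_1,\dots,\tau_9$.

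A *gate* is a matrix of the form $\tau_1\Pi$ or $\tau_1I+\tau_kJ$, where $\Pi$ and $J$ are constant signed permutation matrices and $J^\top=-J$. Every gate is a positive multiple of an orthogonal matrix. The next lemma adapts the technique of linear combinations of unitaries from quantum computing (Childs and Wiebe, 2012).

**Lemma 13.** *For every integer polynomial $p$, there are gates $O_1,\dots,O_q$ of equal size such that $(O_q\cdots O_1)_{11}$ has the same sign as $p(\beta)$ for all $\beta\in(0,1)$.*

*Proof.* Put $z_k=\tau_k/\tau_1$. Consider the functions $F(z)/G(z)$, where $F,G$ are integer polynomials in $z_2,\dots,z_9$ and $G(z)>0$ for all $\beta$. They form a ring that is closed under division by its everywhere positive elements.

This ring contains each $\alpha_i$, because $U_{D+2}(\xi)+U_D(\xi)=\xi U_{D+1}(\xi)$. The recursion for $\omega$ gives
$$\omega_{d+1}\omega_{d+2}=\frac{\alpha_1-\alpha_2}{(m-1)(\alpha_0-\alpha_1)},\qquad \omega_{d+2}=\frac{1+\omega_{d+1}\omega_{d+2}}{\alpha_1}.$$
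So the ring contains $t=\alpha_2+(m-2)\omega_{d+2}$, and hence $\beta=m/t$. Write $p(\beta)=F(z)/G(z)$. It remains to realize $F(z)$, up to a power of $\tau_1$.

Choose indices $k_1,\dots,k_\nu$ such that each monomial of $F$ equals $\prod_{l\in S}z_{k_l}$ for at least as many sets $S\subseteq\{1,\dots,\nu\}$ as the absolute value of its coefficient. Since $z_1=1$, it suffices to repeat every index often enough.

On $(\mathbb R^2)^{\otimes(\nu+1)}$, let $J_l$ act on the $l$-th factor as $\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Apply $\prod_{l\le\nu}(I+z_{k_l}J_l)$ to the first basis vector. The entries of the result are the $2^\nu$ products above and $2^\nu$ zeros.

Consider the half of the coordinates whose last factor is the first basis vector of $\mathbb R^2$. By a signed permutation, fill this half with the monomials of $F$, with their signs and multiplicities, and with zeros. The first row of $\prod_{l\le\nu}(I-J_l)$ is the indicator of this half. Applying that product therefore gives the first entry $F(z)$. ∎

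**Proof of Theorem 6.** The construction depends on integers $D\ge r\ge4$, which are chosen in Step 3. All edges added to the windmill are undirected. A *flag* at a node is a path of length $r$ starting there, together with a triangle on its last node and two new nodes.

*Step 1: the construction.* Take the gates of Lemma 13. Insert the gate $\tau_1I$ at both ends and between any two consecutive gates, and call the resulting list $O_1,\dots,O_q$ again.

We define a graph $H$ with signed edges. It has layers $0,\dots,q$, each with one node per coordinate. For every nonzero entry $(O_k)_{vu}=\pm\tau_{i,\ell}$, join node $u$ of layer $k-1$ to node $v$ of layer $k$ by a path with $\ell$ interior nodes. We call this path a *wire* of type $i$. Its first edge has the sign of the entry and its other edges are positive. All degrees are at most three.

Let $b$ and $a$ be the first nodes of layers $0$ and $q$. Both have degree one. If $m$ is even, add to $H$ a flag at $a$, with positive edges. Now form a graph $\mathcal K$ as follows.

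1. Take two copies $v^+,v^-$ of every node $v$ of $H$. A positive edge $\{u,v\}$ gives the edges $\{u^\pm,v^\pm\}$, and a negative one gives $\{u^\pm,v^\mp\}$. This is the 2-lift of $H$, as in Bilu and Linial (2006).
2. Add a windmill in which $a^+,a^-$ form a pair and the hub omits $a^-$. If $m$ is even, call the other omitted node $a^*$. Call the remaining $m-1$ rim nodes *ordinary*.
3. Give each ordinary node one flag if $m$ is odd, and two flags if $m$ is even. On one of these flags, let $f^+$ and $f^-$ be the first and second nodes after the rim. Join $f^+$ to $b^+$ and $f^-$ to $b^-$.
4. For each $v\in H$, the nodes $v^+$ and $v^-$ now have equally many slots. Fill them in pairs with edges to the two roots of new sleeves of girth larger than $D$. Use depth $d+i$ if $v$ is interior to a wire of type $i$, and depth $d$ otherwise.

If $m$ is even, there are two one-way links, so the number of remaining slots is even. If $m$ is odd, we make this number even, if necessary, by attaching one new node to a leaf of a sleeve.

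Fix an integer $\Lambda\ge\max(D,2/\kappa_0)$. Take a sufficiently large $m$-regular graph $X$ with expansion $\kappa_0$ and girth larger than $2\Lambda+2$. Delete from it half as many edges as $\mathcal K$ has slots, chosen at mutual distances larger than $2\Lambda$, and call the result $X'$. The endpoints of the deleted edges, called *ports*, are at mutual distances larger than $2\Lambda$ in $X'$. Join the ports bijectively to the slots of $\mathcal K$. This defines the configuration $x$. Its only one-way links are those of the windmill.

*Step 2: $x$ is $\kappa$-good, with $\kappa>0$ depending only on $m$.* Let $U$ be connected in $X'$, with $|U|\le|X|/2$. If $|U|\le\Lambda$, then $U$ spans a tree and contains at most one port, so at least $|U|$ edges of $X'$ leave it. Otherwise every port in $U$ has at least $\Lambda$ nodes of $U$ within distance $\Lambda$. Then $U$ contains at most $|U|/\Lambda$ ports, and at least $\kappa_0|U|/2$ edges of $X'$ leave it. Summing over components, $X'$ has expansion $\kappa_1=\min(1,\kappa_0/2)$.

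Next we send one unit of flow from every node of $\mathcal K$ to $X'$, along undirected edges. A node outside the sleeves reaches a sleeve root, or a node adjacent to a port, in at most four steps. These paths load each edge and each destination by at most $m^5$. Inside a sleeve, each non-leaf adds its own unit to what it receives and splits the total evenly among its $m-1\ge2$ children. The loads thus stay at most $m^5$. The leaves and the other destinations pass their flow on to ports. No edge carries more than $3m^5$, so every $U\subseteq\mathcal K$ is left by at least $|U|/(3m^5)$ undirected edges of $x$.

Finally, let $U$ be any set of nodes, left by $e$ undirected edges. Replacing $U$ by its complement if needed, assume that $|U\cap X|\le|X|/2$. Each node of $X$ has at most one neighbor in $\mathcal K$, so
$$|U\cap X|\le e/\kappa_1,\qquad |U\cap\mathcal K|\le3m^5\,(e+|U\cap X|).$$
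This proves the claim. In particular, $x$ is strongly connected.

*Step 3: all comparisons but one.* Every cycle of $x$ of length at most $D$ is a triangle of the windmill or of a flag. Indeed, any other cycle lies in $X'$ or in a sleeve, or contains a path in $X'$ between two ports, a path between the two roots of a sleeve, or a whole wire. For the same reason, the triangle of each flag is at distance at least $r$ from all other triangles.

Hence, for $r$ large and any $D\ge r$, Proposition 11 applies to $x$. Fix such an $r$. For all $\beta$, every player other than $j$ then plays its unique best response, and $j$ strictly prefers rim nodes to all other nodes.

Now let $D\to\infty$. Seen from $j$, the configuration converges to the completion of the windmill with its flags. We compute $h=h^j$ in this limit, for $\beta\in(0,1]$.

Along the path of a flag, consider the ratio between the value of a node and that of its predecessor. At the last node it equals $1/(1/\rho+2\rho-2\varphi)\in(\rho,4\rho/3]$. The earlier ratios are obtained by iterating $\xi\mapsto1/(\alpha-\xi)$, which maps this interval into itself. In particular, $h_{f^+}>h_{f^-}$.

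Write the first ratio as $\rho+\varepsilon$, with $0<\varepsilon\le\rho/3$. A rim node $v$ with $k$ flags and partner $v'$ satisfies
$$(\alpha-k\varepsilon)\,h_v=1+h_{v'} .$$
If both nodes of a pair have $k$ flags, their common value is $1/(\alpha-k\varepsilon-1)$, which increases with $k$. For odd $m$, the nodes $a^\pm$ have $k=0$ and the ordinary nodes have $k=1$.

For even $m$, the nodes $a^\pm$ have $k=1$, the ordinary nodes have $k=2$, and $a^*$ has $k=0$. With $\chi=\alpha-\varepsilon$, the values of $a^*$, of $a^\pm$ and of the partner of $a^*$ are respectively
$$\frac{\chi+1-\varepsilon}{\chi^2-1-\varepsilon^2}\ <\ \frac1{\chi-1}\ <\ \frac{\chi+1+\varepsilon}{\chi^2-1-\varepsilon^2},$$
where the inequalities follow from $0<\varepsilon<\chi-1$.

So in the limit the ordinary nodes have larger values than $a^\pm$, and $a^*$, if present, has a smaller one. Apply Lemma 10 to these finitely many inequalities and to $h_{f^+}>h_{f^-}$. For large $D$, all of them hold in $x$ for every $\beta\in(0,1)$. Fix such a $D$. Then $x$ is a Nash equilibrium if and only if $h^j_{a^+}\ge h^j_{a^-}$, and it is strict if and only if this inequality is strict.

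*Step 4: the last comparison.* For $v\in H$, put $g_v=h^j_{v^+}-h^j_{v^-}$. Subtract equation (2) at $v^-$ from equation (2) at $v^+$, and use Lemma 12. This gives
$$Mg=(h^j_{f^+}-h^j_{f^-})\,\mathbf e_b ,$$
where $\mathbf e_b$ is the indicator of $b$. Off the diagonal, $M$ is minus the signed adjacency matrix of $H$. The entry $M_{vv}$ is $t$ minus the sum of the numbers $\omega$ of the sleeves at $v$, plus $1$ if $v=a$. The matrix $M$ is symmetric and strictly diagonally dominant with positive diagonal, hence positive definite. By Step 3, $g_a$ has the sign of $(M^{-1})_{ab}$.

Eliminate all nodes outside the layers by a Schur complement. This leaves $(M^{-1})_{ab}$ unchanged. The corner entry of the inverse of the tridiagonal matrix of a wire is $\tau_{i,\ell}$. So the result is a positive definite block tridiagonal matrix whose $(k,k-1)$ block is $-O_k$. All nodes of a layer meet wires of the same types and lengths. The diagonal blocks are therefore scalar matrices, except for the entries $(a,a)$ and $(b,b)$.

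Reset these two entries to the common values of their layers, and call the result $\hat M$. It is positive definite, because it is the Schur complement that would arise if $a$ and $b$ carried only wires and sleeves. The $(a,b)$ cofactor does not involve the two changed entries. Hence $(\hat M^{-1})_{ab}$ has the sign of $(M^{-1})_{ab}$.

Write $O_k=\lambda_k\tilde O_k$, with $\lambda_k>0$ and $\tilde O_k$ orthogonal. Let $V$ be block diagonal with blocks $V_0=I$ and $V_k=\tilde O_k\cdots\tilde O_1$. Then
$$\hat M=V(Y\otimes I)V^\top,$$
where $Y$ is a positive definite tridiagonal matrix with off-diagonal entries $-\lambda_k$. Since $(Y^{-1})_{q0}=\lambda_1\cdots\lambda_q/\det Y$, we obtain
$$(\hat M^{-1})_{ab}=\frac{(O_q\cdots O_1)_{11}}{\det Y}.$$
By Lemma 13, $g_a$ has the sign of $p(\beta)$. Together with Step 3, this proves the theorem. ∎

**Proof of Corollary 7.** The equilibrium conditions are the inequalities $Z_{us}-Z_{ws}\ge0$ for $u\in x_s$ and $w\notin x_s\cup\{s\}$. For a strict equilibrium they must all be strict. Multiplying by $\det(mI-\beta mR)>0$ turns their left sides into integer polynomials in $\beta$.

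Conversely, take the disjoint union of the configurations that Theorem 6 provides for the polynomials $p_i$. The vector $h^s$ is positive on the component of $s$ and vanishes elsewhere. So the union is a (strict) equilibrium exactly when every component is. ∎

## 6. Conclusion

For every $m\ge3$, the identification of strict equilibria with undirected regular graphs remains true among balanced networks when $\beta\le\beta_m$. For larger $\beta$, it remains true among balanced networks up to a vanishing fraction of the regular graphs. Without balance, one or two one-way links already allow an arbitrary integer polynomial condition on $\beta$.

Several questions remain open. For even $m$, we have only located the exact threshold in $[\beta_m,\beta_m']$. We have not described the shapes of all unbalanced equilibria at a fixed $\beta$. Finally, the networks of Theorem 6 are very large, and we do not know how many players are needed to realize a given polynomial.

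## References

Alon, N., Ganguly, S., and Srivastava, N. (2021). High-girth near-Ramanujan graphs with localized eigenvectors. *Israel J. Math.*, 246. arXiv:1908.03694.

Avrachenkov, K. and Litvak, N. (2006). The effect of new links on Google PageRank. *Stoch. Models*, 22(2), 319–331.

Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26(5), 495–519.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European J. Combin.*, 9(3), 241–244.

Bonacich, P. (1987). Power and centrality: A family of measures. *American J. of Sociology*, 92(5), 1170–1182.

Brin, S. and Page, L. (1998). The anatomy of a large-scale hypertextual Web search engine. *Computer Networks*, 30, 107–117.

Castaldo, M., Catalano, C., Como, G., and Fagnani, F. (2020). On a centrality maximization game. *IFAC-PapersOnLine*, 53(2), 2844–2849. arXiv:1911.06737.

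Catalano, C., Castaldo, M., Como, G., and Fagnani, F. (2025). On a network centrality maximization game. *Math. Oper. Res.*, 50(3). doi:10.1287/moor.2022.0251.

Chen, W., Teng, S.-H., Wang, Y., and Zhou, Y. (2009). On the α-sensitivity of Nash equilibria in PageRank-based network reputation games. In *Frontiers in Algorithmics (FAW 2009)*.

Childs, A.M. and Wiebe, N. (2012). Hamiltonian simulation using linear combinations of unitary operations. *Quantum Inf. Comput.*, 12, 901–924.

Cominetti, R., Quattropani, M., and Scarsini, M. (2022). The buck-passing game. *Math. Oper. Res.*, 47(3). arXiv:1808.03206.

Ganguly, S. and Srivastava, N. (2021). On non-localization of eigenvectors of high girth graphs. *Int. Math. Res. Notices*. arXiv:1803.08038.

Hopcroft, J. and Sheldon, D. (2008). Network reputation games. Technical report, Cornell University.

Horn, R.A. and Johnson, C.R. (2013). *Matrix Analysis*, 2nd edition. Cambridge University Press.

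McKay, B.D., Wormald, N.C., and Wysocka, B. (2004). Short cycles in random regular graphs. *Electron. J. Combin.*, 11(1), R66.

Mohar, B. (1989). Isoperimetric numbers of graphs. *J. Combin. Theory Ser. B*, 47(3), 274–291.

Wormald, N.C. (1999). Models of random regular graphs. In *Surveys in Combinatorics, 1999*, 239–298. Cambridge University Press.
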